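# RANDOM RESOLUTION OF DEGENERACY IN LEMKE'S ALGORITHM CAN TAKE DOUBLY EXPONENTIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chang proved that the least-index rule makes Lemke's algorithm finite for P-matrices and positive semi-definite matrices, and that it can circle for a positive matrix. This report asks whether randomization can carry such a result to positive matrices.

With ties broken uniformly at random, the algorithm stops with probability one. For Chang's two classes the expected number of pivots on a problem of order $n$ is $2^{O(n\log n)}$. However, for every $n\ge4$ there is a problem with matrix entries in $\{1,3,4,5\}$ on which it exceeds $2^{2^{n-4}}$. Its ties involve at most three variables, and for such problems the exponent is sharp up to a constant factor.

A doubly exponential lower bound is also proved for every randomized rule that sees only indices and keeps at most $n/20$ bits of memory. Both lower bounds extend to the Lemke–Howson algorithm.

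# PART I

# THE RANDOM CHOICE RULE IN LEMKE'S ALGORITHM

## 1. Introduction

The linear complementarity problem $(q,M)$ of order $n$ asks for vectors $w,z\ge0$ with $w=q+Mz$ and $w^Tz=0$. Lemke's algorithm [9] treats it by complementary pivoting. Its only freedom is the choice of the exiting variable when several variables block at once, and a poor choice can cause circling [8].

Chang [1] names two earlier remedies, lexicographic rules and random choice, and adds the least-index rule. He proves that this rule is finite when $M$ is a P-matrix or is positive semi-definite. His Example 2 of Part II shows that it can fail when $M$ is positive. For positive matrices, random choice is thus the only one of the three remedies that needs no further numerical comparison. We determine how slow it can be.

The *random choice rule* selects the exiting variable uniformly from the blocking variables, independently at each pivot. For its use in the simplex method, see Dantzig [2]. We obtain the following worst-case bounds.

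| Problems of order $n$ | Expected number of pivots |
|---|---|
| At most one zero basic variable in each basis that can be met | at most $2^n$ |
| P-matrices and positive semi-definite matrices | $2^{O(n\log n)}$ |
| Positive matrices, at most two zero basic variables in each such basis | $2^{\Theta(2^n)}$ |
| All problems | $2^{O(2^n\log n)}$ |

The main result is the lower bound in the third line. At order 11 our example requires more than $10^{39}$ pivots on average, whereas the lexicographic rule never needs more than $2^{11}$.

The closest earlier bound known to us is due to Morris [12]. He showed that the Bard-type scheme with random choice can need $((n-1)/2)!$ expected pivots on a P-matrix. That scheme never needs more than $(n+1)n^n$ expected pivots on such a matrix [4]. The lower bounds of Murty [14] for Lemke's algorithm and of Savani and von Stengel [15] for the Lemke–Howson algorithm are singly exponential. Mohan [11] studied the graph of degenerate almost complementary bases. Munson [13] reported circles of positive length when an implementation of Lemke's algorithm was run on positive matrices.

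## 2. Upper bounds for the random choice rule

### 2.1. The algorithm as a walk on complementary sets

Let $e$ be the vector of ones and assume $q\not\ge0$. The algorithm moves through nonnegative solutions of

$$w=q+z_0e+Mz \tag{1}$$

with $w^Tz=0$.

Given $\sigma\subseteq\{1,\dots,n\}$, call the variables $z_0$, $z_i$ $(i\in\sigma)$ and $w_i$ $(i\notin\sigma)$ *open*, and the others *closed*. Put $u=w-z$. With the closed variables at zero, (1) reads

$$-z_0e+A_\sigma u=q,$$

where column $i$ of $A_\sigma$ is taken from $M$ if $i\in\sigma$ and from the identity otherwise. We call $\sigma$ a *state* if $[-e,A_\sigma]$ has rank $n$. The solutions then form a line.

The algorithm starts in the state $\emptyset$, with $z_0$ decreasing from infinity along the *primary ray*. In each state it moves to the end of the nonnegative part of the line. The open variables that decrease in this direction and vanish at the end are *blocking*.

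The state is *terminal* if nothing blocks, or if $z_0$ blocks; in the latter case $z_0$ is pivoted out. Otherwise a blocking index $i$ is chosen and *switched*: its open variable leaves the basis and the complement becomes the driving variable. The new state is the symmetric difference $\sigma\oplus i$.

We use the standard orientation of complementary paths [3], [17]. Let $d_\sigma$ be the null vector of $[-e,A_\sigma]$ formed by its signed maximal minors, with the convention $d_\emptyset=(-1,-e)$. The $u_i$-component does not involve the column of $u_i$, so it is the same for $\sigma$ and $\sigma\oplus i$. When $i$ is switched, the driving variable carries $u_i$ on through zero. By induction, the algorithm always moves along $d_\sigma$.

The blocking variables therefore depend on the state alone. From each feasible nonterminal state $\sigma$, draw an *arc* to $\sigma\oplus i$ for every blocking index $i$. The open variables common to the two states form a feasible basis, the *basis of the arc*. No arc enters $\emptyset$, since all open variables decrease along $d_\emptyset$. A state is *reachable* if a directed path leads to it from $\emptyset$.

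### 2.2. Arbitrary matrices

Call $\delta\in\mathbb R^n$ *generic* if $B^{-1}\delta$ has no zero component for any basis $B$ of (1). Replace $q$ by $q+\theta\delta$, with $\theta>0$ sufficiently small. All basic solutions are then nondegenerate.

A basis or state is *$\delta$-feasible* if it is feasible for this perturbed problem, and an arc is $\delta$-feasible if its basis is. A $\delta$-feasible basis or state is also feasible for $q$. Both ends of a $\delta$-feasible arc are $\delta$-feasible.

**Lemma 1.** Let $\delta$ be generic. Exactly one $\delta$-feasible arc leaves each $\delta$-feasible nonterminal state, and at most one enters any state.

*Proof.* The nonnegative part of a perturbed line has at most one first point and one last point, and exactly one open variable vanishes at each. An entering $\delta$-feasible arc corresponds to the first point, and a leaving one to the last. This proves uniqueness.

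In a nonterminal state some open variable decreases, so the last point exists. Its basis is feasible for $q$. Hence the variable vanishing there is blocking for $q$, and it is not $z_0$. This gives the leaving arc. □

**Theorem 1.** A terminal state can be reached from every reachable state. If every tie that can occur involves at most $t$ variables, the random choice rule takes at most $2^nt^{2^n}$ expected pivots.

*Proof.* Consider an arc $\sigma\to\sigma'$ with basis $B$. Choose a generic $\delta$ with $B^{-1}\delta>0$, so that the arc is $\delta$-feasible. By Lemma 1, following $\delta$-feasible arcs from $\sigma'$ leads either to a terminal state or back to $\sigma$.

For $\sigma=\emptyset$ the second alternative is impossible, so a terminal state can be reached from $\emptyset$. The same two alternatives show that this property passes from the tail of any arc to its head. This proves the first assertion.

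A shortest path to a terminal state has fewer than $2^n$ arcs. Thus each block of $2^n$ pivots ends the run with conditional probability at least $t^{-2^n}$. □

**Theorem 2.** If each basis that the algorithm can meet has at most one zero basic variable, the random choice rule takes at most $2^n$ expected pivots.

*Proof.* Let $\delta$ be a standard normal vector, and let $\mu(\sigma)$ be the probability that $\sigma$ is $\delta$-feasible. Let $p(\sigma,\sigma')$ be the transition probability of the rule. We claim that an arc $\sigma\to\sigma'$ from a reachable state is $\delta$-feasible with probability $\mu(\sigma)p(\sigma,\sigma')$.

By hypothesis, at most two arcs leave $\sigma$. If there is one, the claim follows from Lemma 1. If there are two, each of their bases has exactly one zero basic variable and is $\delta$-feasible with probability $1/2$. Then $\mu(\sigma)=1$, and the claim holds again.

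Now $\mu(\emptyset)=1$, and Lemma 1 gives

$$\mu(\sigma')\ge \mathbf 1[\sigma'=\emptyset]+\sum_{\sigma\text{ reachable}}\mu(\sigma)p(\sigma,\sigma').$$

By induction on the number of steps, the expected number of visits to $\sigma'$ is at most $\mu(\sigma')\le1$. □

### 2.3. P-matrices and positive semi-definite matrices

If $M$ is a P-matrix, put $G=M$ and $\zeta=z_0$. If instead $M$ is positive semi-definite, put $G=M+ee^T$ and $\zeta=z_0-e^Tz$. In both cases $w=q+\zeta e+Gz$.

**Lemma 2.** In every reachable state, $\zeta$ has a negative rate of change.

*Proof.* The orientation argument applies with $(\zeta,G)$ in place of $(z_0,M)$. It gives the rate $-\det G_{\sigma\sigma}\le0$, which is negative for a P-matrix.

In the semi-definite case, suppose that $v\ne0$ is supported on $\sigma$ and $v_\sigma^TG_{\sigma\sigma}=0$. Then $v^TMv+(e^Tv)^2=0$, so $e^Tv=0$. It follows that $v^T[-e,A_\sigma]=0$, contrary to the definition of a state. □

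For P-matrices, the next lemma is essentially due to Stickney and Watson [16]. For the semi-definite case we adapt arguments on short admissible pivot sequences from [5], [6].

**Lemma 3.** Suppose the algorithm stands at a point with $z_0>0$. Some sequence of at most $2n$ permitted switches leads to a state in which it leaves that point.

*Proof.* Let $D=\{i:w_i=z_i=0\}$ at the point. Normalize all directions by $\Delta\zeta=-1$. Let $d=(\Delta w,\Delta z)$ be the current direction, and let $\rho_i$ be its entry for the open variable of index $i$. Call $i\in D$ *violated* if $\rho_i<0$. If there are violated indices, they are exactly the blocking ones. Otherwise the algorithm leaves the point.

By Theorem 1, some state at this point has no violated index. Its direction $d^*$ has three properties:

- (a) $\Delta w^*=-e+G\Delta z^*$, and $\Delta w_i^*\Delta z_i^*=0$ for all $i$.
- (b) Both entries of index $i$ are nonnegative for $i\in D$.
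- (c) For $i\notin D$, the variable of index $i$ that vanishes at the point has entry zero.

For any $d^*$ with these properties, let $\gamma_i$ be its entry for the currently closed variable of index $i$. Put $S=\{i:\gamma_i>0\}\subseteq D$. If $S$ is empty, then $d=d^*$ and nothing is violated. It suffices to show that, while some index is violated, two switches can reduce $|S|$.

Switching a violated index in $S$ removes it from $S$. Suppose that no index in $S$ is violated, and put $v=\Delta z-\Delta z^*$. Then

$$v_i(Gv)_i=-\rho_i\gamma_i\le0\qquad\text{for all }i. \tag{2}$$

A P-matrix reverses the sign of no nonzero vector. In that case $d=d^*$ and nothing is violated.

In the semi-definite case, (2) gives $\rho_i=0$ on $S$ and $(G+G^T)v=0$. The whole segment from $d^*$ to $d$ therefore satisfies (a) and (c). Replace $d^*$ by the last point of this segment that satisfies (b). This point is not $d$, so $S$ is unchanged. Moreover, some violated index $i$ now has both entries of $d^*$ equal to zero.

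Switch this $i$, which again leaves $S$ unchanged. Let $d'$ be the new direction, so that $\rho_i'>0$. If no index of $S$ were violated now, (2) would give $(G+G^T)(\Delta z'-\Delta z^*)=0$. Then $(G+G^T)(\Delta z-\Delta z')=0$, and

$$0=(\Delta z-\Delta z')^T(\Delta w-\Delta w')=-\rho_i\rho_i'>0.$$

This is impossible, so a second switch reduces $|S|$. □

**Theorem 3.** For a P-matrix or a positive semi-definite matrix, the random choice rule takes at most $2^n(1+2n^{2n+1})$ expected pivots.

*Proof.* Each state is blocked at no more than one point, so pivots occur at no more than $2^n$ points. By Lemma 2, a point once left is never revisited. After the first pivot at a point, Lemma 3 shows that each block of $2n$ pivots ends the stay there with conditional probability at least $n^{-2n}$. □

## 3. A doubly exponential example

### 3.1. Problems built from two profiles

We use the picture of the mountain climbing problem [7], in which two travelers on different profiles must keep the same height.

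A *profile* with input $x$ and index set $I$ is a system

$$w_i-z_i=u_i=a_i+b_ix+\sum_{j\in I,\ j<i}c_{ij}z_j\quad(i\in I),\qquad \varphi=a+bx+\sum_{j\in I}c_jz_j,$$

where $b>0$ and all $b_i>0$. In writing profiles we use $w_j$ for $u_j+z_j$ and $|u_j|$ for $u_j+2z_j$.

Nonnegativity and complementarity force $z_i=\max(0,-u_i)$. They thus define a continuous piecewise linear function $\varphi(x)$. If we instead set the closed variables of $\sigma$ to zero, then $\varphi$ and the $u_i$ become affine in $x$. We write $\varphi'_\sigma$ for the resulting slope of $\varphi$.

Take two profiles $\varphi(x)$ and $h(y)$ whose index sets partition $\{1,\dots,n\}$, and impose $\varphi=h$. Eliminate $y$ with this equation. Every $w_i$ then has a positive coefficient of $x$, so a positive rescaling of variables gives

$$w=q^0+xe+M^0z. \tag{3}$$

Finally, define $z_0$ by

$$z_0=x+L-Ke^Tz. \tag{4}$$

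This yields (1) with $q=q^0-Le$ and $M=M^0+Kee^T$. For large $K$ the matrix $M$ is positive.

Apart from the condition $z_0\ge0$, the nonnegative complementary solutions of (1) correspond exactly to the points of

$$\Gamma=\{(x,y):\varphi(x)=h(y)\}.$$

Lemke's algorithm therefore moves continuously in $\Gamma$.

**Lemma 4.** In state $\sigma$, the direction of $(x,y)$ is a positive multiple of $(-h'_\sigma,-\varphi'_\sigma)$.

*Proof.* This vector preserves the equation $\varphi=h$ in state $\sigma$, and it has the correct sign for $\sigma=\emptyset$.

Suppose an index $i$ of the first profile is switched. Along the stated vector, the rate of $u_i$ is $-h'_\sigma$ times the slope of $u_i$. Neither factor depends on whether $i\in\sigma$. The vector for $\sigma\oplus i$ thus carries $u_i$ on through zero, as required. The second profile is treated in the same way. □

In particular, on a move along which $y$ varies, $x$ decreases where $h$ is an increasing function and increases where $h$ is a decreasing function.

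Now suppose a move of positive length ends at a point with $z_0>0$. Let $V$ and $W$ be the sets of indices in the first and second profiles for which $u_i=0$ there. Call an index *changed* if its membership in $\sigma$ differs from that on arrival.

We call the point a *junction with quotas* $\alpha$ and $\beta$, where $1\le\alpha\le|V|$ and $1\le\beta\le|W|$, if the following hold however the indices of $V\cup W$ are changed:

- (i) The slope of each $u_i$, $i\in V\cup W$, is nonzero and is the same as on arrival.
- (ii) The slope $\varphi'_\sigma$ is nonzero, and its sign is reversed exactly when at least $\alpha$ indices of $V$ are changed.
- (iii) The slope $h'_\sigma$ is nonzero, and its sign is reversed exactly when at least $\beta$ indices of $W$ are changed.

**Lemma 5.** At a junction, until a quota is met, the blocking indices are exactly the unchanged indices of $V\cup W$. If the quota of $V$ is met first, the algorithm leaves with $x$ continuing and $y$ reversed. If the quota of $W$ is met first, it leaves with $y$ continuing and $x$ reversed. Later choices do not affect this outcome.

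*Proof.* On arrival, the open variables of $V\cup W$ have nonzero rates and have just fallen to zero, so all of them block. Until a quota is met, Lemma 4 and (i) show that the rates of these $u_i$ keep their signs. Hence unchanged indices block and changed ones do not.

If the quota of $V$ is met first, the direction of $y$ reverses and that of $x$ does not. The blocking indices are now the unchanged ones in $V$ and the changed ones in $W$. Switching them keeps the first quota met and the second unmet. Each is therefore switched once, and then the algorithm leaves. The other case is symmetric. □

To obtain many junctions, we use the following *folding equations*, where $k\ge2$:

$$u_1=x,\qquad u_{i+1}=|u_i|-2^{k-1-i}\quad(1\le i<k). \tag{5}$$

In linear form they read

$$w_i=x-2^{k-1}+2^{k-i}+z_i+2\sum_{j<i}z_j. \tag{6}$$

The matrix here is the one in Murty's exponential example [14].

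Let $Z_1=\{0\}$. For $i\ge2$, let $Z_i$ be the set of odd multiples of $2^{k-i}$ in $(-2^{k-1},2^{k-1})$. By induction, $|u_i|$ is the distance from $x$ to $Z_i$. These sets are disjoint, so at most one of $u_1,\dots,u_k$ vanishes at any $x$.

### 3.2. The example

**Example 1.** Let $n\ge4$. Let $M$ have 4 on the diagonal, 5 below it and 3 above it, except that

$$m_{n-1,1}=m_{n,1}=4,\qquad m_{n-1,n}=m_{n,n-1}=1.$$

Let $q_i=2^{n-2-i}-2^n$ for $i\le n-2$, and let $q_{n-1}=q_n=1-2^n$. For $n=6$,

$$q=-\begin{bmatrix}56\\60\\62\\63\\63\\63\end{bmatrix},\qquad
M=\begin{bmatrix}4&3&3&3&3&3\\5&4&3&3&3&3\\5&5&4&3&3&3\\5&5&5&4&3&3\\4&5&5&5&4&1\\4&5&5&5&1&4\end{bmatrix}.$$

**Theorem 4.** On Example 1, Lemke's algorithm with the random choice rule takes at least

$$3\bigl(2^{2^{n-4}}-1\bigr)$$

expected pivots. Every tie involves at most three variables, and every basis met has at most two zero basic variables.

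*Proof.* Put $k=n-2$ and $N=2^{n-4}$. The first profile consists of (5) with $\varphi=|u_k|-z_1$. The second is

$$u_{n-1}=u_n=y,\qquad h=y+\tfrac23(z_{n-1}+z_n).$$

Eliminate $y$ and replace $z_{n-1},z_n$ by $3z_{n-1},3z_n$. The result is (6) together with

$$w_{n-1}=\varphi+z_{n-1}-2z_n,\qquad w_n=\varphi-2z_{n-1}+z_n,$$

where $\varphi=x-2^{k-1}+1+z_1+2\sum_{j=2}^kz_j$. Taking $K=3$ and $L=7\cdot2^{k-1}$ in (4) gives Example 1.

*The set $\Gamma$.* For $x\ge0$, $\varphi(x)$ is the distance to $\{1,3,\dots,2N-1\}$. On $[-1,0]$ it equals $1+2x$, and for $x\le-1$ it is negative. Also $h(y)=\max(y,-y/3)$. Thus $\Gamma$ consists of two tracks over $x\ge-\frac12$:

$$\Gamma_1:\ y=\varphi(x),\qquad\qquad \Gamma_2:\ y=-3\varphi(x).$$

They meet at $x=-\frac12$ and at $x=1,3,\dots,2N-1$. By Lemma 4, the algorithm moves left on $\Gamma_1$ and right on $\Gamma_2$.

*The stopping point.* On the part of $\Gamma$ with $x\le2N-1$, we have $z_1\le\frac12$, $z_i\le2^{k-i}$ for $2\le i\le k$, and $z_{n-1},z_n\le1$. Hence $z_0\ge2^{k+1}-5>0$ there.

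For $x>2N-1$, the track $\Gamma_1$ is the primary ray, while on $\Gamma_2$ we have $z_0=2^n-1-5\varphi$. The algorithm can stop only on this last branch, on which no $u_i$ vanishes. At every point of $\Gamma$ at most three of the $u_i$ vanish. This proves the assertions about ties and bases.

*The junctions.* At $x=1,3,\dots,2N-1$ we have $V=\{k\}$ and $W=\{n-1,n\}$. Switching $k$ reverses $\varphi'_\sigma=\pm1$, so $\alpha=1$. The slope $h'_\sigma$ equals $1$, $\frac13$ or $-\frac13$ according as $\sigma$ contains none, one or both indices of $W$. We apply Lemma 5.

*Case I.* The algorithm arrives on $\Gamma_1$. Then $\beta=2$. It leaves on $\Gamma_2$ exactly when both indices of $W$ are chosen before $k$. This has probability $\frac23\cdot\frac12=\frac13$.

*Case II.* The algorithm arrives on $\Gamma_2$. Then $\beta=1$. It stays on $\Gamma_2$ exactly when $k$ is chosen first. This also has probability $\frac13$.

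Number the junctions $1,\dots,N$ from right to left. The algorithm first reaches junction 1. From junction $j$ it goes to $j-1$ with probability $\frac13$, where 0 denotes the solution. With probability $\frac23$ it goes to $j+1$, except that from $N$ it turns at $x=-\frac12$ and returns to $N$.

Let $D_j$ be the expected number of junction visits needed to pass from $j$ to $j-1$. Then $D_N=3$, and for $j<N$,

$$D_j=1+\tfrac23(D_{j+1}+D_j),\qquad\text{that is,}\qquad D_j=3+2D_{j+1}.$$

Hence $D_1=3(2^N-1)$. Each visit costs at least one pivot. □

**Corollary.** For fixed $t\ge3$, the worst-case expected number of pivots over problems of order $n$ with ties of size at most $t$ is $2^{\Theta(2^n)}$. Without a restriction on ties it is $2^{2^{\,n+O(\log\log n)}}$.

*Proof.* Combine Theorems 1 and 4, using $t\le n$ for the second assertion. □

**Remark.** By Theorem 2, two is the least number of zero basic variables that permits this behavior. Stalling plays no part in it, since Example 1 never makes more than three consecutive pivots at one point.

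# PART II

# RANDOMIZED INDEX RULES IN LEMKE'S ALGORITHM AND THE LEMKE–HOWSON ALGORITHM

## 1. Introduction

Example 1 of Part I exploits the uniform distribution. One might hope to avoid it with other probabilities, with a mixture of random and least-index choices, or with restarts. We show that, for large $n$, these devices do not remove the doubly exponential worst case on positive matrices.

An *index rule* has a memory of a prescribed number of bits. At each pivot it is shown the state $\sigma$, the index of the driving variable, the set of blocking indices and the content of its memory. It draws the exiting index and the new memory content from a distribution that depends on these data in an arbitrary way.

The least-index and random choice rules are index rules without memory. The lexicographic rule is not an index rule, since it reads the entries of the tableau.

We construct one family of problems such that each index rule with at most $n/20$ bits of memory is slow on almost every member. The idea is to conceal which tied indices belong to which profile.

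## 2. Lemke's algorithm with an index rule

### 2.1. A family of problems

Let $n$ be large, and put

$$m=\lfloor19n/160\rfloor,\qquad r=2m-1,\qquad k=n-2-4r,\qquad N=2^{k+1}.$$

Then $n/20+2\le k<n/20+10$. Divide the last $4r$ indices into two fixed sets $E_1$ and $E_{-1}$ of size $2r$.

A *key* consists of a partition $E_\varepsilon=V_\varepsilon\cup W_\varepsilon$ into halves for each $\varepsilon=\pm1$, and a sign $\tau_i=\pm1$ for each $i\in E_1\cup E_{-1}$.

**Example 1.** Fix a key. The first profile begins with the folding equations (5) of Part I, with $x/4$ in place of $x$. Writing $s=4|u_k|-2$, it continues with

$$u_{k+1}=x-N,\qquad u_i=\tau_i(s-\varepsilon)+2w_{k+1}\quad(i\in V_\varepsilon),$$

$$\varphi=s+\frac1r\sum_{i\in V_1}|u_i|-\frac1r\sum_{i\in V_{-1}}|u_i|+6w_{k+1}.$$

The second profile is

$$u_{k+2}=y-2,\qquad u_i=\tau_i(y-\varepsilon)+2w_{k+2}\quad(i\in W_\varepsilon),$$

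$$(2r-1)h=y+\sum_{i\in W_1}|u_i|-\sum_{i\in W_{-1}}|u_i|+6r\,w_{k+2}.$$

Since $1\le\tau_i+2\le3$, all coefficients of $x$ and $y$ are positive, as a profile requires. Form $(q,M)$ as in Section 3.1 of Part I, with $K$ large enough that $M$ is positive. We choose $L$ below.

For $|x|\le N$, the function $s$ has slopes $\pm1$ and oscillates between $2$, at $x\equiv0\pmod8$, and $-2$, at $x\equiv4\pmod8$. For $|x|\ge N$ it equals $|x|-N+2$. Moreover,

$$\varphi=s+|s-1|-|s+1|\quad(x\le N),\qquad (2r-1)h=y+r|y-1|-r|y+1|\quad(y\le2).$$

Beyond these ranges, $\varphi$ and $(2r-1)h$ have slopes at least 1.

Thus $h$ increases to $h(-1)=1$, decreases to $h(1)=-1$, and then increases again. The function $\varphi$ has no flat piece and is at least $-1$. The set where $\varphi\le1$ is an interval $[-N-1,x^*]$ with $x^*>N$. Consequently $\Gamma$ consists of three tracks, each the graph of a function of $x$. Lemma 4 of Part I gives their directions.

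| Track | Range of $y$ | Range of $x$ | Motion |
|---|---|---|---|
| $\Gamma_1$ | $y\ge1$ | all $x$ | left |
| $\Gamma_2$ | $-1\le y\le1$ | $[-N-1,x^*]$ | right |
| $\Gamma_3$ | $y\le-1$ | $[-N-1,x^*]$ | left |

The tracks $\Gamma_2$ and $\Gamma_3$ meet at both ends of the interval. All other meetings of tracks occur at the points

$$x=N+1-2j,\qquad y=s=\varepsilon_j\qquad(j=1,\dots,N),$$

where $\varepsilon_j=1$ for $j\equiv0,1\pmod4$ and $\varepsilon_j=-1$ otherwise. At point $j$, the track $\Gamma_2$ meets $\Gamma_1$ if $\varepsilon_j=1$ and meets $\Gamma_3$ if $\varepsilon_j=-1$.

The part of $\Gamma$ with $x\ge-N-1$ is the union of a compact set and the primary ray. Choose $L$ so that $z_0>0$ on this part. The algorithm then reaches point 1 before the other meeting points, and it cannot stop without passing point $N$. The constants $K$ and $L$ can be taken to be integers of $O(n)$ bits, so the problem has rational data of polynomial size.

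**Lemma 1.** Point $j$ is a junction with $V=V_{\varepsilon_j}$, $W=W_{\varepsilon_j}$ and $\alpha=m$. The quota $\beta$ is $r$ on arrival along $\Gamma_2$, and is 1 otherwise.

*Proof.* Write $\varepsilon=\varepsilon_j$. The folding variables vanish only at multiples of 4, and $u_{k+1},u_{k+2}<0$ at the point. Also $u_i=\pm2$ on $E_{-\varepsilon}$. The vanishing indices are therefore exactly those of $E_\varepsilon$, and their slopes are fixed at $\pm1$.

In $\varphi'_\sigma$, the contribution of $V_{-\varepsilon}$ cancels that of $s$. If $\nu$ indices of $V_\varepsilon$ are changed, what remains is $(r-2\nu)/r$ times the slope on arrival. Since $r=2m-1$, we get $\alpha=m$.

Next, let $\lambda$ be the number of indices of $W_\varepsilon$ whose membership in $\sigma$ is the same as along $\Gamma_2$. Then

$$(2r-1)h'_\sigma=1-r+(r-2\lambda)=1-2\lambda.$$

On arrival along $\Gamma_2$ we have $\lambda=r$, and otherwise $\lambda=0$. This gives $\beta$. □

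Say that the algorithm *advances* at a junction if it leaves along $\Gamma_1$ or $\Gamma_3$. After an advance from $j<N$, the next junction is at most $j+3$. This includes $j=N-1$, from which the algorithm turns at $x=-N-1$ and comes to $N$.

Without an advance, the next junction is $j-1$. The exception is $j=1$, from which the algorithm turns at $x^*$ and comes to junction 2.

### 2.2. The lower bound

Fix an index rule with at most $n/20$ bits of memory. A *context* consists of a junction number, an arrival track, a driving index and a memory content. Given the key, the context determines the probability of an advance. Call a key *hard* if this probability is at most $1/16$ in every context.

**Lemma 2.** For large $n$, all but a fraction $2^{-n/60}$ of the keys are hard.

*Proof.* Fix a context at junction $j$, write $\varepsilon=\varepsilon_j$, and choose the key uniformly. Let $\sigma$ be the state on arrival.

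Membership of $1,\dots,k+2$ in $\sigma$ is fixed by the context. For every other index $i$, the sign of $u_i$ just before arrival is $\tau_i$ times a sign determined by the context and the partitions. Given the partitions, these signs are independent and uniform. Hence $\sigma$ is independent of $V_\varepsilon$.

Start the rule from $\sigma$ and the given context. Repeatedly offer it the indices of $E_\varepsilon$ that it has not yet chosen, updating the state, driving index and memory after each choice. This produces a random ordering of $E_\varepsilon$ that is independent of $V_\varepsilon$. By Lemma 5 of Part I, the actual run can be coupled to follow this ordering until a quota is met.

*Case I.* Arrival is along $\Gamma_1$ or $\Gamma_3$. An advance requires the quota of $V_\varepsilon$ to be met first. Since $\beta=1$, the first $m$ indices of the ordering must lie in $V_\varepsilon$.

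*Case II.* Arrival is along $\Gamma_2$. An advance requires all of $W_\varepsilon$ to be chosen while at most $m-1$ indices of $V_\varepsilon$ have been chosen. Since $r=2m-1$, the last $m$ indices of the ordering must lie in $V_\varepsilon$.

In either case, the probability of an advance, averaged over the keys, is at most

$$\prod_{l=0}^{m-1}\frac{r-l}{2r-l}\le2^{-m}.$$

By Markov's inequality, it exceeds $1/16$ for at most a fraction $2^{4-m}$ of the keys. There are at most $2N(n+1)2^{n/20}$ contexts. The fraction of keys that are not hard is therefore at most

$$(n+1)\,2^{k+n/20+6-m}\le(n+1)\,2^{17-3n/160}.$$

For large $n$ this is below $2^{-n/60}$. □

Hardness covers every memory content, so it allows for anything the rule may have recorded on earlier visits.

**Theorem 1.** For all sufficiently large $n$, the problems of Example 1, which have positive matrices, satisfy the following. For every index rule with at most $n/20$ bits of memory, and for all but a fraction $2^{-n/60}$ of the keys,

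$$\Pr[\text{Lemke's algorithm stops within }T\text{ pivots}]\le T\cdot2^{-2^{n/20}}\qquad(T=1,2,\dots).$$

For these keys the expected number of pivots is at least $2^{2^{n/20}}$, and it may be infinite.

*Proof.* Take a hard key. Let $Y_l=2^j$ if the $l$-th junction visit is to junction $j$. Once junction $N$ is reached, keep $Y_l=2^N$. If $N$ has not been reached and no further junction is ever visited, put $Y_l=0$ from then on.

Suppose the $l$-th visit is to junction $j$ with $2\le j<N$. Conditionally on the whole past,

$$\mathbb E\,Y_{l+1}\le\tfrac1{16}\,2^{j+3}+2^{j-1}=Y_l.$$

If $j=1$, then $Y_{l+1}\le16$. Since $Y_1=2$, it follows that $\mathbb E\,Y_T\le16T$.

Each visit costs a pivot, so stopping within $T$ pivots implies $Y_T=2^N$. This event has probability at most $16T\,2^{-N}$. Taking $T=2^{N-5}$ shows that the expected number of pivots is at least $2^{N-6}$. Both assertions now follow from $N\ge8\cdot2^{n/20}$ and Lemma 2. □

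**Remark 1.** The probability bound is linear in $T$. It therefore holds as well for a prescribed schedule of restarts from the primary ray with $T$ pivots in total.

**Remark 2.** Suppose the rule itself is drawn at random beforehand, as when the least-index rule is applied to a random ordering of the indices. Averaging over the keys gives a problem on which the probability of stopping within $T$ pivots is at most $2^{-n/60}+T\,2^{-2^{n/20}}$.

**Remark 3.** The theorem makes no assertion about rules that inspect the entries of the tableau or their signs.

## 3. An extension to the Lemke–Howson algorithm

We use the correspondence between Lemke paths and imitation games, due to McLennan and Tourky [10]. For a positive square matrix $C$, consider the bimatrix game $(C,I)$. Its best-response polytopes are a cube and

$$Q=\{\eta\ge0:C\eta\le e\}.$$

Let the missing label be that of the last coordinate of $\eta$. The algorithm begins by increasing this coordinate. When a variable of another index leaves the basis of $Q$, one pivot without a tie is made in the cube, and the complement of that variable enters in $Q$. The run ends only after a variable of the last index leaves. All ties thus occur in $Q$, and an index rule applies to them as before.

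**Theorem 2.** For each $n\ge4$, there is an $(n+1)\times(n+1)$ bimatrix game and a missing label for which the Lemke–Howson algorithm with the random choice rule takes at least $3(2^{2^{n-4}}-1)$ expected pivots. For large $n$, the conclusions of Theorem 1 hold for a family of games of this size with a fixed missing label.

*Proof.* Start from system (3) of Part I for either example. Call the *closing branch* the part of $\Gamma_2$ with $x>2N-1$ in Part I, or the part of $\Gamma_1$ with $x<-N-1$ in Part II.

Off the closing branch, $z$ is bounded and $x$ is bounded below. For large $\Lambda$, the new variables

$$z_{n+1}=\Lambda-\sum_{j\le n}z_j,\qquad w_{n+1}=x+\Lambda$$

are therefore positive there.

Using $\sum_{j\le n+1}z_j=\Lambda$, write all constant terms as linear forms in $z$. The enlarged system becomes $w=xe+Rz$ in $\mathbb R^{n+1}$. Choose $\kappa$ so that $C=\kappa ee^T-R$ is positive, and put $v=x+\kappa\Lambda$. Then

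$$w=ve-Cz,\qquad e^Tz=\Lambda.$$

If $w,z\ge0$, then $v>0$. The projective map $\eta=z/v$ takes these solutions bijectively onto $Q\setminus\{0\}$, with slack vector $w/v$. It preserves segments, zero coordinates and blocking variables. It also takes the primary ray to the edge along which $\eta_{n+1}$ first increases.

Until the closing branch is reached, the two algorithms thus have the same states and the same ties, and neither can stop. The proofs of both lower bounds count only pivots made before that time. □
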